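\documentclass[11pt,tbtags]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand{\E}{\mathbb E}
\def\P{{\mathbb P}}
\newenvironment{remark}{\begin{trivlist}\item[\hskip\labelsep{\bf Remark}]}{\end{trivlist}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title[How much is foresight worth?]{How much is foresight worth?\\A sharp prophet inequality for Shepp's urn scheme with arbitrary values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Balls are drawn without replacement from a finite urn of known contents, and a stopper may quit at any time and collect the running total.
We prove that, for arbitrary real values on the balls, optimal stopping earns at least the average of the final total and the expected maximum of the running total.
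If the values sum to zero, the stopper therefore earns at least half as much as a prophet who sees the whole order in advance.
The constant $1/2$ cannot be improved.
The inequality extends to every bridge with exchangeable increments and known parameters, with a Brownian component and jumps of both signs allowed.
\end{abstract}

\maketitle

\section{Introduction}

An urn holds $n$ balls, each carrying a real number.
A player who knows these numbers draws the balls one by one, at random and without replacement, and may stop whenever they wish.
They are then paid the sum of the numbers drawn.
When every ball is worth $+1$ or $-1$, this is the urn scheme of Shepp \cite{S}.
Its best-known feature is that a \emph{balanced} urn, one whose values sum to zero, is a favourable game.
The advantage is due entirely to the absence of replacement, since with replacement the running total would be a martingale.

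The two-valued urn is well understood.
Shepp obtained its asymptotic value by optimally stopping a Brownian bridge, and Boyce \cite{Bo} studied the exact recursion.
Later work made the composition of the urn uncertain \cite{CZLW}, or the pinning point of the bridge \cite{EV}.
Glover \cite{G} made the sampling method itself uncertain.
He showed, in the balanced Brownian limit, that the value is the classical one multiplied by the probability that the balls are not being replaced.
His argument applies to any balanced urn, and so leads to a more basic question: how large is the advantage created by not replacing the balls?
For general values the running total is no longer a sufficient state, and there need be no Gaussian limit to appeal to.

We answer this question by comparing the player with a prophet, who knows the order of the balls and stops at the highest running total.
Write $V$ for the player's optimal expected payout, $M$ for the prophet's, and $T$ for the sum of all the values.
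Our main result (Theorem \ref{thm:main}) is that every urn satisfies
\begin{equation}\label{eqn:intro}
  V-T\;\geq\;\tfrac12\,(M-T),
\end{equation}
and that no larger constant is possible.
Thus the player secures at least half of what foresight adds to simply emptying the urn.
There is no assumption on the number, the signs or the relative sizes of the values.

The classical prophet inequality of Krengel, Sucheston and Garling \cite{KS} also has constant $1/2$, but it concerns independent nonnegative rewards.
Rinott and Samuel-Cahn \cite{RS} extended it to negatively dependent rewards; there the payout is the last observation rather than a sum.
For sums, the closest results that we know of assume independent steps and the payout $X_\tau^+$, where $X$ is the running total.
The work of Darling, Liggett and Taylor \cite{DLT} gives the constant $1/e$ for a random walk with negative drift and an infinite horizon.
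Klass \cite{Kl} obtained $1/(2-1/n)$ for $n$ identically distributed centred steps, and Wittmann \cite{W} obtained $0.317$ for general independent steps; see \cite{KLN} for a recent account.
The positive part is essential in those results, because a centred walk cannot be stopped at a profit in bounded time.
In \eqref{eqn:intro} losses count in full.

Balanced urns with arbitrary values were considered by Dumitrescu and Sagdeev \cite{DS}.
They showed that a player who knows only $n$ can earn at least a constant multiple of $\sqrt n$ times the mean absolute value of the balls, and they asked whether more can be guaranteed by exploiting the particular input.
For a player who knows the contents, \eqref{eqn:intro} gives a guarantee within a factor of two of perfect foresight on every input.

The proof produces an explicit randomised rule.
The player keeps the urn balanced by adding \emph{virtual} balls, whose total records the gain so far, and draws these along with the real ones.
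An exact identity, obtained by cutting and reassembling paths, controls how quickly virtual balls are lost, and this leads to a submartingale.
The classical ingredients are Kac's formula for the expected maximum \cite{K,Sp} and the decomposition of a path at its ladder points, which underlies the Wiener--Hopf factorisation \cite[Chapter XII]{F}.

Section \ref{sec:form} states the theorem and shows that it is sharp.
Section \ref{sec:range} establishes the facts about balanced urns that we need, and Section \ref{sec:rule} constructs the rule and completes the proof.
Section \ref{sec:cons} treats repeated switching, uncertainty about replacement, and continuous time.

\section{Problem formulation and main result}\label{sec:form}

1. An \emph{urn} $A$ is a finite, possibly empty, set of distinguishable balls with real values.
We write $A\cup\{x\}$ for the urn obtained by adding a new ball of value $x$.
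Let $\epsilon_1,\ldots,\epsilon_n$ be the values of the balls of $A$ in a uniformly random order, and set $X_k=\epsilon_1+\cdots+\epsilon_k$, with $X_0=0$.
Define
\[
  T(A)=X_n,\qquad V(A)=\max_{0\leq\tau\leq n}\E[X_\tau],\qquad M(A)=\E\Bigl[\max_{0\leq k\leq n}X_k\Bigr],
\]
where $\tau$ ranges over the stopping times of the sequence of draws.
Independent randomisation does not increase $V(A)$, as one sees by conditioning on it.

\begin{theorem}\label{thm:main}
Every urn $A$ satisfies
\begin{equation}\label{eqn:main}
  V(A)\geq\tfrac12\bigl(M(A)+T(A)\bigr).
\end{equation}
In particular, $V(A)\geq\frac12M(A)$ whenever $T(A)\geq0$.
The infimum of $V(A)/M(A)$ over balanced urns with $M(A)>0$ equals $1/2$.
\end{theorem}

The term $T(A)$ cannot be dropped when it is negative: the urn $\{1,-2\}$ has $V=0$ and $M=1/2$.

\vspace{4pt}

2. We deal with sharpness at once.
Let $A$ consist of $m$ balls of value $1$ and one ball of value $-m$.
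After the negative ball appears, the running total is at most zero and ends at zero.
The number of balls preceding it is uniform on $\{0,\ldots,m\}$, so $M(A)=m/2$.
The only decision for the player is the number $k$ of consecutive positive draws after which to stop.
Hence
\[
  V(A)=\max_{0\leq k\leq m}\frac{k(m+1-k)}{m+1}\leq\frac{m+1}{4},\qquad\textrm{and}\qquad\frac{V(A)}{M(A)}\leq\frac12+\frac1{2m}.
\]
It remains to prove \eqref{eqn:main}.

\vspace{4pt}

3. Two classical facts will be used.
Reversing the order of the draws shows that
\begin{equation}\label{eqn:rev}
  \bigl(T(A)-X_{n-k}\bigr)_{0\leq k\leq n}\quad\textrm{has the same law as}\quad(X_k)_{0\leq k\leq n}.
\end{equation}
Kac's formula \cite{K,Sp}, which holds for a uniformly random ordering of any $n$ real numbers, states that
\begin{equation}\label{eqn:kac}
  M(A)=\sum_{k=1}^n\frac1k\,\E[X_k^+].
\end{equation}

\section{The expected range of a balanced urn}\label{sec:range}

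1. For a balanced urn $B$, let
\[
  r(B)=\E\Bigl[\max_kX_k-\min_kX_k\Bigr].
\]
Clearly $r(B)\geq|x|$ for the value $x$ of any ball in $B$.
By \eqref{eqn:rev}, the expected range of the running total of an arbitrary urn is $2M-T$.
For a balanced urn the range is unchanged by a cyclic rotation of the draws.
We may therefore rotate any chosen ball into the last position, where it merely returns the total to zero, and the other balls remain in uniformly random order.
It follows that
\begin{equation}\label{eqn:rM}
  r(B)=2M(B),\qquad\textrm{and}\qquad r(B)=2M(A)+x\quad\textrm{if }B=A\cup\{x\}.
\end{equation}

Our first observation is that merging two balls of opposite signs cannot increase $r$.

\begin{proposition}\label{prop:merge}
If $C\cup\{x,y\}$ is balanced and $x\geq0\geq y$, then
\[
  r(C\cup\{x+y\})\leq r(C\cup\{x,y\}).
\]
\end{proposition}

\begin{proof}
By \eqref{eqn:rM}, the two sides equal $2M(C)+x+y$ and $2M(C\cup\{x\})+y$.
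We must therefore show that $M(C\cup\{x\})-M(C)\geq x/2$.

Suppose that $C$ has $N-1$ balls, with running totals $Y_0,\ldots,Y_{N-1}$.
The added ball is among the first $k$ draws from $C\cup\{x\}$ with probability $k/N$, so \eqref{eqn:kac} gives
\[
  M(C\cup\{x\})=\frac1N\sum_{k=0}^{N-1}\E[(Y_k+x)^+]+\sum_{k=1}^{N-1}\Bigl(\frac1k-\frac1N\Bigr)\E[Y_k^+]=M(C)+\E[f(Z)].
\]
Here $f(z)=(z+x)^+-z^+$, and $Z$ is $Y$ evaluated at an independent uniform index in $\{0,\ldots,N-1\}$.
The function $f$ is nondecreasing and satisfies $f(z)+f(-x-z)=x$.
By \eqref{eqn:rev}, $Z$ has the same law as $T(C)-Z$, and $T(C)=-x-y\geq-x$.
Thus
\[
  2\E[f(Z)]=\E\bigl[f(Z)+f(T(C)-Z)\bigr]\geq x.\qedhere
\]
\end{proof}

\vspace{4pt}

2. We next define a \emph{round} of play on a nonempty balanced urn $B$.
Draw balls until the time
\[
  \sigma=\min\{k\geq1\,|\,X_k\geq0\},
\]
which exists because the final total is zero, and put $H=X_\sigma$.
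Discard the balls drawn, and add one new ball of value $H$.
The result is again a nonempty balanced urn, which we call $B'$.
For a ball $j$ of $B$, let $x_j$ be its value and let $I_j$ be the indicator that it was drawn during the round.

\begin{proposition}\label{prop:round}
Write $r=r(B)$, and let $r'$ be the random variable $r(B')$. Then:
\begin{itemize}
\item[(i)] $0\leq H\leq r'\leq r$ for every outcome of the round;
\item[(ii)] $\E[r'+H]=r$;
\item[(iii)] $\E\bigl[(r'+2H-x_j)I_j\bigr]=\E[H]$ for every ball $j$ of $B$.
\end{itemize}
\end{proposition}

Part (iii) is the key identity.
Its proof uses the ladder decomposition, which we now recall with our convention for ties.
A \emph{word} is a finite, possibly empty, sequence of distinct balls, and $s(w)$ denotes the total value of the word $w$.
Call a nonempty word $w$
\begin{itemize}
\item \emph{rising} if $s(w)\geq0$ and every nonempty proper prefix has a negative total;
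\item \emph{falling} if $s(w)<0$ and every nonempty prefix has total at most $s(w)$.
\end{itemize}
Every word has a unique factorisation
\begin{equation}\label{eqn:fact}
  w=u_1\cdots u_K\,d_1\cdots d_L,\qquad K,L\geq0,
\end{equation}
into rising words $u_i$ followed by falling words $d_l$.
To see this, let $Y_0=0,Y_1,\ldots$ be the partial sums of $w$.
Call $k$ a \emph{record} if $Y_k\geq Y_i$ for all $i<k$, and a \emph{peak} if $Y_k>Y_i$ for all $i>k$.
The last record is the first peak, both being the last position of the maximum.
Cutting $w$ at its records and peaks gives \eqref{eqn:fact}.
Conversely, in any product of the form \eqref{eqn:fact}, the records are $0$ and the ends of the $u_i$, while the peaks are the last record and the ends of the $d_l$.
This gives uniqueness.

\begin{proof}[Proof of Proposition \ref{prop:round}]
(i) We have $H\leq r'$ because $B'$ contains a ball of value $H$.
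The balls drawn form a rising word.
If this word has length at least two, it starts with a negative ball and contains a nonnegative one.
Merge its first nonnegative ball with the negative ball just before it.
The result is a shorter rising word with the same total.
Repeating this, we obtain $B'$ from $B$ by merges of the kind in Proposition \ref{prop:merge}, so $r'\leq r$.

(ii) Continue drawing after time $\sigma$ until $B$ is empty, and let $X^*=\max_kX_k$.
No total before time $\sigma$ exceeds $H$.
If $A$ is the urn of balls left at time $\sigma$, and $\mathcal F_\sigma$ is generated by the draws up to that time, then \eqref{eqn:rM} gives
\begin{equation}\label{eqn:cond}
  \E[2X^*\,|\,\mathcal F_\sigma]=2H+2M(A)=H+r'.
\end{equation}
Taking expectations proves (ii).

(iii) Write $x=x_j$ and $I=I_j$.
By \eqref{eqn:cond}, the claim is equivalent to
\begin{equation}\label{eqn:key}
  \E[(2X^*-x)I]=\E[H(1-I)].
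\end{equation}
Let $B$ have $n$ balls.
Its orderings correspond bijectively to pairs $(w,g)$, where $w=z_1\cdots z_{n-1}$ is an ordering of the balls other than $j$ and $g\in\{0,\ldots,n-1\}$.
The pair $(w,g)$ stands for the ordering
\[
  z_{g+1},\ldots,z_{n-1},\;j,\;z_1,\ldots,z_g.
\]
Let $Y_0,\ldots,Y_{n-1}$ be the partial sums of $w$.
Since $Y_{n-1}=-x$, the running totals of this ordering take exactly the values $Y_k-Y_g$, for $0\leq k\leq n-1$.
Hence $X^*=\max_kY_k-Y_g$.
Moreover, $I=1$ if and only if $g$ is a peak of $w$.

Factorise $w$ as in \eqref{eqn:fact}.
It has $L+1$ peaks, at which $X^*$ takes the values $-s(d_1\cdots d_l)$ for $l=0,\ldots,L$.
The sum of $2X^*$ over these peaks is therefore
\[
  -2\sum_{l=1}^L(L+1-l)\,s(d_l).
\]
Reversing the order of the blocks $d_1,\ldots,d_L$, with each block kept intact, is an involution on the words $w$.
Averaging over it replaces the last display by $-(L+1)\sum_ls(d_l)$, which equals $(L+1)\bigl(x+\sum_is(u_i)\bigr)$.
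Consequently,
\begin{equation}\label{eqn:left}
  n!\,\E[(2X^*-x)I]=\sum_w(L+1)\sum_{i=1}^Ks(u_i).
\end{equation}

If $I=0$, the balls drawn in the round form a rising word $u$ which sits in $w$ immediately after position $g$, and $H=s(u)$.
Conversely, such a rising word is necessarily the word drawn in the round.
Therefore
\begin{equation}\label{eqn:right}
  n!\,\E[H(1-I)]=\sum_{(v,u,v')}s(u),
\end{equation}
where the sum is over all triples of words such that $u$ is rising and $vuv'$ is an ordering of the balls other than $j$.

Given $w$ and indices $1\leq i\leq K$ and $0\leq l\leq L$, form the triple
\[
  v=u_1\cdots u_{i-1}\,d_1\cdots d_l,\qquad u=u_i,\qquad v'=u_{i+1}\cdots u_K\,d_{l+1}\cdots d_L.
\]
Each triple in \eqref{eqn:right} arises exactly once in this way, since factorising $v$ and $v'$ recovers $(w,i,l)$.
The sums \eqref{eqn:left} and \eqref{eqn:right} are thus equal, which proves \eqref{eqn:key}.
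\end{proof}

\section{The stopping rule and proof of the main result}\label{sec:rule}

1. Suppose that some of the nonnegative balls of a balanced urn are declared \emph{virtual}, and that the new ball created by each round is also virtual.
The total value of the virtual balls will be the player's gain over emptying the real urn.

The following heuristic is not used in the proof, but it explains the constant.
By Proposition \ref{prop:round}, a round lowers $r$ by $\E[H]$ on average and creates virtual value $\E[H]$.
It destroys a given small virtual ball with probability at most about $2\E[H]/r$.
On a clock for which $r$ decays like $r_0e^{-t}$, virtual value is thus created at rate $r_0e^{-t}$ and destroyed at proportional rate at most $2$.
Its total should then be at least $r_0(e^{-t}-e^{-2t})$, which reaches $r_0/4$.
Virtual balls need not be small, however, and we shall correct for this using the sum of their squares.

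\vspace{4pt}

2. For a finite list $\mathbf x=(x_j)$ of nonnegative numbers, put $\xi=\sum_jx_j$ and $Q=\sum_jx_j^2$, and define
\begin{equation}\label{eqn:F}
  F(\mathbf x)=\max_{0\leq\theta\leq1}\bigl\{\theta^2\xi+\theta(1-\theta)(1-Q)\bigr\}.
\end{equation}
If $2\xi+Q\geq1$, the expression in braces is at most $(2\theta-\theta^2)\xi$, and so $F(\mathbf x)=\xi$.
If $2\xi+Q<1$, the maximiser and the maximum are
\begin{equation}\label{eqn:theta}
  \theta=\frac{1-Q}{2(1-Q-\xi)}\in[\tfrac12,1),\qquad F(\mathbf x)=\theta^2(1-Q-\xi).
\end{equation}

\begin{proposition}\label{prop:F}
The function $F$ has the following properties.
\begin{itemize}
\item[(i)] It is nondecreasing in each coordinate.
\item[(ii)] For a list with a single entry $x\geq0$, we have $F(x)\geq(1+x)/4$.
\item[(iii)] Suppose that $2\xi+Q<1$, and let $\theta$ be as in \eqref{eqn:theta}.
Form $\mathbf x'$ from $\mathbf x$ by deleting any set of entries, with sum $a$ and sum of squares $q$, and appending an entry $h\in[0,1]$.
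Then
\begin{equation}\label{eqn:step}
  F(\mathbf x')\geq\theta^2\bigl[1-\xi-a+(1-2a)h-(Q-q)\bigr].
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(i) Where $2\xi+Q<1$ we have $\partial F/\partial x_j=\theta^2-2\theta(1-\theta)x_j$, which is nonnegative because $x_j<\frac12\leq\theta$.
Elsewhere $F=\xi$.
Since $F$ is continuous, the claim follows.

(ii) If $2x+x^2\geq1$, then $x\geq1/3$ and $F(x)=x\geq(1+x)/4$.
Otherwise,
\[
  4F(x)=\frac{(1-x^2)^2}{1-x-x^2}=(1+x)\,\frac{1-x-x^2+x^3}{1-x-x^2}\geq1+x.
\]

(iii) Put $\beta=(1-\theta)/\theta\in(0,1]$, so that $(1-\beta)(1-Q)=2\xi$ by \eqref{eqn:theta}.
Put also $d=h-a$.
The list $\mathbf x'$ has sum $\xi'=\xi+d$ and sum of squares $Q'=Q-q+h^2$.
For $-1\leq\eta\leq\beta$, the number $\theta(1+\eta)$ lies in $[0,1]$.
Using it in \eqref{eqn:F} gives
\begin{align*}
  \theta^{-2}F(\mathbf x')&\geq(1+\eta)^2\xi'+(1+\eta)(\beta-\eta)(1-Q')\\
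  &=1-Q-\xi+d-\beta(h^2-q)+\eta\bigl[2d+(1-\beta)(h^2-q)\bigr]-\eta^2(1-Q'-\xi').
\end{align*}
The bracket in \eqref{eqn:step} equals $1-Q-\xi+d-2ah+q$, and $1-Q'-\xi'\leq1$.
It is therefore enough to find $\eta\in[-1,\beta]$ for which
\[
  D(\eta):=2ah-q-\beta(h^2-q)+\eta\bigl[2d+(1-\beta)(h^2-q)\bigr]-\eta^2\geq0.
\]
Note that $q\leq a^2$ and $a<1/2$. There are three cases.

If $h\geq a$, then $h^2\geq q$ and $0\leq d\leq1$.
Taking $\eta=\beta d$, we obtain
\[
  D(\beta d)\geq2ah-(1-\beta)a^2-\beta h^2+\beta d^2=(1-\beta)a(2h-a)+\beta a^2\geq0.
\]

If $h<a$ and $q\leq h^2$, then $D(0)\geq2ah-h^2\geq0$.

If $h<a$ and $q>h^2$, take $\eta=d\in(-\frac12,0)$.
Both terms involving $h^2-q$ are then nonnegative, so
\[
  D(d)\geq2ah-q+d^2=a^2-q+h^2\geq0.\qedhere
\]
\end{proof}

\vspace{4pt}

3. Let $B$ be a balanced urn whose virtual balls have values $\mathbf x=(x_j)$, and let $r=r(B)$.
Define
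\[
  W(B)=r\,F(\mathbf x/r).
\]
If $r=0$, then every ball has value zero and we set $W(B)=0$.
Call $B$ \emph{terminal} if
\begin{equation}\label{eqn:stop}
  2r\sum_jx_j+\sum_jx_j^2\geq r^2,
\end{equation}
where the sums run over the virtual balls.
For a terminal urn, $W(B)=\sum_jx_j$.

\begin{proposition}\label{prop:sub}
If $B$ is not terminal, then $\E[W(B')]\geq W(B)$.
\end{proposition}

\begin{proof}
We have $r>0$, and by scaling all values we may assume that $r=1$.
Let $\xi$, $Q$ and $\theta$ be associated with $\mathbf x$ as in \eqref{eqn:theta}.
Put $a=\sum_jx_jI_j$ and $q=\sum_jx_j^2I_j$, summing over the virtual balls of $B$.
Multiplying Proposition \ref{prop:round}(iii) by $x_j$ and summing gives
\begin{equation}\label{eqn:sum}
  \E\bigl[a(r'+2H)-q-\xi H\bigr]=0.
\end{equation}

We claim that, for every outcome of the round,
\begin{equation}\label{eqn:path}
  W(B')\geq\theta^2\bigl[(1-\xi-a)r'+(1-2a)H-(Q-q)\bigr].
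\end{equation}
If $r'=0$, then $H=0$ and the right-hand side is at most zero.
Otherwise, let $\mathbf y$ list the virtual balls of $B$ that were not drawn, and put $h=H/r'$.
Proposition \ref{prop:round}(i) gives $h\in[0,1]$ and $r'\leq1$.
By Proposition \ref{prop:F}(i) and (iii),
\[
  W(B')=r'F(\mathbf y/r',h)\geq r'F(\mathbf y,h)\geq r'\theta^2\bigl[1-\xi-a+(1-2a)h-(Q-q)\bigr].
\]
Since $r'(Q-q)\leq Q-q$, this proves \eqref{eqn:path}.

The bracket in \eqref{eqn:path} can be written as
\[
  (1-\xi)(r'+H)-Q-\bigl[a(r'+2H)-q-\xi H\bigr].
\]
By Proposition \ref{prop:round}(ii) and \eqref{eqn:sum}, its expectation is $1-\xi-Q$.
Hence $\E[W(B')]\geq\theta^2(1-\xi-Q)=W(B)$.
\end{proof}

\vspace{4pt}

4. We can now describe the rule and finish the proof.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $A$ have $n$ balls, and write $T=T(A)$.
Suppose first that $T\leq0$.
Form the balanced urn $B_0$ by adding to $A$ one virtual ball of value $-T$.
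The player carries out successive rounds, producing urns $B_1,B_2,\ldots$, and stops at the first index $m\geq0$ for which $B_m$ is terminal.

This is a randomised stopping rule for $A$.
Indeed, to draw from an urn with $k$ real and $l$ virtual balls, the player takes the next real ball with probability $k/(k+l)$, and otherwise removes a uniformly chosen virtual ball.
Each $B_m$ is balanced, so its virtual balls sum to minus the total of the real balls left.
That is, they sum to the real running total minus $T$.

If no real ball is left at the end of a round, then all virtual balls have value zero and the urn is terminal.
No $B_m$ has more than $n+1$ balls.
Each round played therefore removes a real ball with probability at least $1/(n+1)$, and the procedure ends almost surely.

By Proposition \ref{prop:sub}, the sequence $W(B_m)$, stopped at the first terminal urn, is a submartingale.
It is bounded, since $0\leq W(B_m)\leq\sum_k|\epsilon_k|+r(B_0)/4$.
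Its final value is $X_\tau-T$, where $\tau$ is the number of real balls drawn.
Using Proposition \ref{prop:F}(ii), and $r(B_0)=2M(A)-T$ from \eqref{eqn:rM}, we conclude that
\[
  \E[X_\tau]-T\geq W(B_0)\geq\frac{r(B_0)-T}{4}=\frac{M(A)-T}{2}.
\]

If $T>0$, the player first draws until $\nu=\min\{k\,|\,X_k\geq T\}$.
The remaining urn $A_\nu$ has total $T-X_\nu\leq0$.
All earlier totals are below $X_\nu$, so $M(A)=\E[X_\nu+M(A_\nu)]$.
Applying the preceding rule to $A_\nu$ earns at least
\[
  \E\Bigl[X_\nu+\tfrac12\bigl(M(A_\nu)+T-X_\nu\bigr)\Bigr]=\tfrac12\bigl(M(A)+T\bigr).
\]
This proves \eqref{eqn:main}.
Sharpness was shown in Section \ref{sec:form}.
\end{proof}

\section{Switching, sampling uncertainty and continuous time}\label{sec:cons}

1. The prophet's value can also be earned without foresight.
Suppose that the player watches all $n$ draws and decides before each one whether it is to count, as a card counter does by sitting out unfavourable hands.
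The value of this game is
\[
  G(A)=\max_\phi\E\Bigl[\sum_{k=1}^n\phi_k\epsilon_k\Bigr],
\]
where each $\phi_k\in\{0,1\}$ is determined by the first $k-1$ draws.
We compare this with a player who may join the game only once and must then stay to the end.

\begin{corollary}\label{cor:switch}
For every urn $A$, whatever its total, $G(A)=M(A)$ and
\[
  \max_{0\leq\tau\leq n}\E\Bigl[\sum_{k>\tau}\epsilon_k\Bigr]\geq\tfrac12\,G(A).
\]
The constant $1/2$ is best possible.
\end{corollary}

\begin{proof}
The conditional mean of $\epsilon_k$ given the earlier draws is $(T(A)-X_{k-1})/(n-k+1)$, and it is optimal to take $\phi_k=1$ exactly when this is positive.
Thus $G(A)=M(A)$ by \eqref{eqn:rev} and \eqref{eqn:kac}.
Let $-A$ be the urn with all signs reversed.
The left-hand side of the inequality equals $T(A)+V(-A)$, and $M(-A)=M(A)-T(A)$ by \eqref{eqn:rev}.
Both remaining claims now follow from Theorem \ref{thm:main} applied to $-A$.
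\end{proof}

\vspace{4pt}

2. We return to the question of \cite{G}.
Let $n$ draws be made under $\P_\pi=(1-\pi)\P_0+\pi\P_1$, where sampling is with replacement under $\P_0$ and without replacement under $\P_1$.
The player is not told which method is in use.
Let $V_\pi(A)$ and $G_\pi(A)$ be the values of the stopping game and the switching game under $\P_\pi$.

\begin{corollary}\label{cor:unc}
For every balanced urn $A$ and every $\pi\in[0,1]$,
\[
  \tfrac12\,G_\pi(A)\leq V_\pi(A)\leq G_\pi(A)=\pi M(A).
\]
One rule achieves the lower bound for all $\pi$, and the constant $1/2$ is best possible for each $\pi>0$.
\end{corollary}

\begin{proof}
We use the argument of \cite{G}.
Under $\P_0$ the running total is a martingale, so every strategy in either game has expected payout zero.
A strategy designed for $\P_1$ may be extended arbitrarily to histories that are impossible without replacement.
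Hence $V_\pi(A)=\pi V(A)$ and $G_\pi(A)=\pi G(A)$, with optimal strategies that do not depend on $\pi$.
Now apply Theorem \ref{thm:main} and Corollary \ref{cor:switch}.
\end{proof}

\vspace{4pt}

3. For general values, the role of Shepp's Brownian bridge is taken by the processes
\begin{equation}\label{eqn:EI}
  X_t=ct+\gamma B^\circ_t+\sum_ib_i\bigl(\mathbf 1_{\{U_i\leq t\}}-t\bigr),\qquad0\leq t\leq1.
\end{equation}
Here $B^\circ$ is a standard Brownian bridge, the $U_i$ are uniform on $[0,1]$, all of these are independent, and the constants satisfy $c\in\mathbb R$, $\gamma\geq0$ and $\sum_ib_i^2<\infty$.
We take the version that is right-continuous with left limits.
By Kallenberg's theorem \cite{Ka}, the law of any process with such paths that starts at zero, is continuous in probability and has exchangeable increments is a mixture of the laws \eqref{eqn:EI}.
The mixing law is that of the terminal value, the Brownian coefficient and the collection of jump sizes, all of which are functions of the path.

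\begin{theorem}\label{thm:cont}
Let $X$ be as in \eqref{eqn:EI}, with deterministic parameters, and let $\tau$ range over the stopping times of its natural filtration $(\mathcal F_t)$.
Then
\[
  \sup_{0\leq\tau\leq1}\E[X_\tau]\geq\tfrac12\Bigl(\E\Bigl[\sup_{0\leq t\leq1}X_t\Bigr]+c\Bigr).
\]
Equality holds for $X_t=t-\mathbf 1_{\{U_1\leq t\}}$.
\end{theorem}

\begin{proof}
We have $\E[\sup_t|X_t|]<\infty$, by Doob's inequality for the square-integrable martingale $(X_t-ct)/(1-t)$ on $[0,\frac12]$ and by time reversal.

Let $n$ run through the powers of two.
Cut the path into the $n$ pieces $(X_{k/n+s}-X_{k/n})_{0\leq s\leq1/n}$, and let $\mathcal E_n$ be the $\sigma$-field generated by their unordered collection.
These $\sigma$-fields decrease with $n$.
Given $\mathcal E_n$, the pieces occur in uniformly random order.
Put $\mathcal G^n_t=\mathcal F_t\vee\mathcal E_n$, and let $\tau_n$ be optimal among $(\mathcal G^n_t)$-stopping times taking values in the multiples of $1/n$.
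Theorem \ref{thm:main}, applied conditionally on $\mathcal E_n$, gives
\[
  \E[X_{\tau_n}]\geq\tfrac12\bigl(\E[\max_kX_{k/n}]+c\bigr).
\]

Fix a power of two $N\leq n$, and round $\tau_n$ up to a multiple $\tau_n'$ of $1/N$.
On $\{\tau_n<1\}$, exchangeability shows that the conditional mean of $X_{\tau_n'}-X_{\tau_n}$ given $\mathcal G^n_{\tau_n}$ is $(\tau_n'-\tau_n)(c-X_{\tau_n})/(1-\tau_n)$.
Rounding therefore costs at most
\[
  \delta_N=\E\Bigl[\sup_{t<1}\min\Bigl\{1,\frac1{N(1-t)}\Bigr\}|c-X_t|\Bigr].
\]
Since $X_{1-}=c$ almost surely, $\delta_N\to0$ by dominated convergence.
Writing $v_{N,n}$ for the value of stopping at multiples of $1/N$ in the filtration $(\mathcal G^n_t)$, we have shown that
\begin{equation}\label{eqn:grid}
  v_{N,n}\geq\tfrac12\bigl(\E[\max_kX_{k/n}]+c\bigr)-\delta_N.
\end{equation}

It remains to remove the additional information.
Fix a dyadic $t<1$ and condition on $\mathcal G^\infty_t=\bigcap_n\mathcal G^n_t$.
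On every sufficiently fine dyadic grid, the pieces of the path after time $t$ are still exchangeable.
This excludes fixed discontinuities, and by approximation $(X_s-X_t)_{t\leq s\leq1}$ has conditionally exchangeable increments.
Its terminal value, Brownian coefficient and jump sizes are determined by $\mathcal F_t$, because the parameters in \eqref{eqn:EI} are deterministic.
By Kallenberg's theorem, its conditional law is therefore determined by $\mathcal F_t$.
Reverse martingale convergence now gives
\[
  \E[Z\,|\,\mathcal G^n_t]\to\E[Z\,|\,\mathcal G^\infty_t]=\E[Z\,|\,\mathcal F_t]\quad\textrm{in }L^1,
\]
for every integrable functional $Z$ of the path.

By backward induction over the $N+1$ grid points, $v_{N,n}$ converges as $n\to\infty$ to the corresponding value for $(\mathcal F_t)$, which is at most $\sup_\tau\E[X_\tau]$.
Letting $n\to\infty$ and then $N\to\infty$ in \eqref{eqn:grid} proves the inequality.
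For $X_t=t-\mathbf 1_{\{U_1\leq t\}}$ we have $c=0$, the stopping value is $\max_tt(1-t)=1/4$, and the expected supremum is $\E[U_1]=1/2$.
\end{proof}

\begin{remark}
For the standard Brownian bridge, Shepp's solution \cite{S} gives the ratio $2(1-\alpha^2)\approx0.589$ between the stopping value and the expected maximum, where $\alpha\approx0.83992$ is his boundary constant.
The large symmetric two-valued urn is thus not the worst case.
The worst ratio is approached by urns in which many small gains are offset by a single large loss.
\end{remark}

\vspace{4pt}

4. All of these results assume that the contents of the urn, or the parameters in \eqref{eqn:EI}, are known.
The rule uses this knowledge to evaluate $r$ in \eqref{eqn:stop}.
We have not determined the best constant for a player who is told only that the urn is balanced and has $n$ balls, which is the setting of \cite{DS}.

\end{document}
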